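# The Average-Case Complexity of Clustering With Must-Link and Cannot-Link Constraints Generated From Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Must-link (ML) and cannot-link (CL) constraints are commonly generated by comparing the labels of random pairs of points. Davidson and Ravi found experimentally that satisfying such constraints is easy, then difficult, then easy again as their number grows. We locate the two transitions for a large fixed number $k$ of equally likely labels.

Let $c$ be the mean number of constraints per point. Our main result is a polynomial time algorithm that satisfies *every* constraint with high probability whenever $c>k-1$. This is the Kesten–Stigum bound, the conjectured limit of efficient algorithms even for guessing the labels better than chance. A greedy algorithm succeeds for $c\le k-(a+o_k(1))k/\ln k$, where $a=0.2024\ldots$. We show that the constant $a$ is optimal for local algorithms. We also show that just below $k-1$, finding a feasible clustering would solve a testing problem that no polynomial of sublinear degree can solve.

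**Keywords:** Constrained clustering, Feasibility, Average-case complexity, Phase transitions.

## 1 Introduction and Summary of Contributions

### 1.1 Motivation

Deciding whether a set of ML and CL constraints can be satisfied with $k\ge3$ clusters is **NP**-complete [Davidson and Ravi 2007]. To see whether this matters in practice, Davidson and Ravi ran COP-$k$-Means [Wagstaff et al 2001] on constraints drawn at random from labeled data. The algorithm often failed at intermediate numbers of constraints. They explained this dip through the maximum degree of the graph obtained by contracting the ML constraints. Further sufficient conditions for easiness appear in [Davidson and Ravi 2006].

This leaves open whether the instances in the dip are themselves difficult, or only difficult for one heuristic. We study their method of generation, with a Poisson number of sampled pairs.

**Definition 1.1** ***(Label-Generated Instance)*** *Each of $n$ points $x$ receives an independent uniform hidden label $\sigma(x)\in[k]$. Each pair of points independently receives a Poisson$(c/n)$ number of constraints. These are ML if the two labels agree and CL otherwise.*

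A feasible clustering into $k$ clusters always exists, and the task is to find one from the constraints. For constant $c>0$ the maximum degree is unbounded, so the degree criterion does not apply.

The closest theoretical work is of two kinds.

1. Algorithms for planted coloring [Alon and Kahale 1997] satisfy all constraints, but require a sufficiently large average degree.
2. Work on labeled block models [Heimlicher et al 2012, Saade et al 2016] seeks only a partition correlated with the labels. The threshold predicted in [Saade et al 2016] equals $k-1$ for our instances. Stephan and Massoulié [2020] determine the relevant non-backtracking spectrum. They prove correlated recovery for two labels and conjecture it for more.

A correlated partition may violate a constant fraction of the constraints. We know of no earlier algorithm that satisfies all of them down to the threshold.

### 1.2 Summary of Contributions

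Let $\phi$ be the standard normal density, and put
$$J_r(z)=2\int_z^\infty u^{-r}\phi(u)\,du,\qquad a=\max_{z>0}z^2J_2(z)=0.2024\ldots$$
Table 1 lists our results. Here $\delta>0$ is arbitrarily small and $k\ge k_0(\delta)$.

| Constraints per point | Finding a feasible clustering | Theorem |
|---|---|---|
| $c\le k-(a+\delta)k/\ln k$ | Polynomial time | 3.1 |
| $k-(a-\delta)k/\ln k\le c<k-1$ | Every local algorithm fails | 6.1 |
| $k-0.19k/\ln k\le c<k-1$ | Solves a testing problem that is hard for degree $o(n)$ | 6.2 |
| $c>k-1$ | Polynomial time | 5.1 |

*Table 1: Complexity of Label-Generated Instances*

1. The main contribution is the last row. Near $c=k-1$ most labels are not determined by the constraints. We recover a self-supporting core exactly, and prove that random choices with unit propagation complete it.
2. Any intrinsic difficulty is confined to a window of relative width $O(1/\ln k)$, just below the ML percolation point $c=k$.
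3. Each end of the window is matched by a lower bound in a standard restricted model.

### 1.3 A Short Primer on Average-Case Results

Throughout, $k$ and $c$ are fixed and known, and $n\to\infty$. "Whp" means with probability tending to 1. The exponent of a polynomial running time may depend on $k$ and $c$. Our $k_0$ is very large, so the theorems do not cover the small values of $k$ used in the experiments.

The algorithmic theorems are unconditional. So are the lower bounds, but they concern restricted classes of algorithms. Hardness for *all* polynomial time algorithms follows only under the Kesten–Stigum hardness conjecture [Decelle et al 2011] for this model. Low-degree bounds are evidence for such conjectures, but do not imply them in general [Mao 2026].

## 2 Preliminary Definitions and Terminology

A **block** is a connected component of the ML constraints. Block $v$ has size $s_v$ and label $\sigma(v)$. Two blocks are **adjacent** if a CL constraint joins them. A feasible clustering is a proper $k$-coloring of the blocks. Whp there are many unconstrained points, so empty clusters can be filled afterwards.

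Given the labels and ML constraints, blocks $u,v$ with different labels are adjacent independently with probability $1-e^{-cs_us_v/n}$.

Constants in $O,\Omega,\Theta$ do not depend on $k$, $c$ or $n$. The letter $C$ denotes constants that may depend on $k$ and $c$. The symbol $o(1)$ refers to $n\to\infty$, and $o_k(1)$ to $k\to\infty$. Put
$$\lambda=\frac ck,\qquad m_s=\frac{e^{-\lambda s}(\lambda s)^{s-1}}{s!},\qquad M(s)=1-\sum_{t<s}m_t,\qquad b_s=\lambda sm_s .$$

The ML constraints within each label form an Erdős–Rényi graph of mean degree $\lambda+o(1)$. We use the following standard facts [van der Hofstad 2024, Janson and Luczak 2008].

- The fraction of points that have label $i$ and lie in blocks of size $s$ tends in probability to $m_s/k$. The tail $M(s)$ is nondecreasing in $\lambda$.
- If $\lambda<1$, then whp all blocks have size at most $C\ln n$, and $\frac1n\sum_vs_v^2\to\sum_ssm_s=1/(1-\lambda)$ in probability.
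- The empirical distribution of neighborhoods of any fixed radius converges in probability to that of the corresponding Poisson branching process. We call this *local convergence*.

Stirling's formula gives
$$b_s\le(2\pi s)^{-1/2}(\lambda e^{1-\lambda})^s\le(2\pi s)^{-1/2},\tag{1}$$
and the first inequality is tight up to a factor $1+O(1/s)$. For $\lambda=1-\epsilon<1$ we have $\lambda e^{1-\lambda}=\exp(-\epsilon^2/2-\epsilon^3/3-\cdots)$. Comparing sums with integrals yields
$$\lambda sM(s)\le1+a/\epsilon\quad\text{for all }s.\tag{2}$$
Likewise, for fixed $z$ and $s=\lceil z^2/\epsilon^2\rceil$, as $\epsilon\to0$,
$$M(s)\sim\epsilon J_2(z),\qquad\sum_{t\ge s}m_t/t\sim\epsilon^3J_4(z).\tag{3}$$

## 3 Feasibility Under Few Constraints

Figure 1 is greedy coloring in a largest-first order (compare [Welsh and Powell 1967]). Step 2 may use any rule that inspects no further constraints, such as choosing the nearest of some fixed feasible centroids.

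> 1. Sort the blocks by decreasing size.
> 2. Put each block in turn into one of the clusters $1,\dots,k-3$ that contains no adjacent block. If there is none, set the block aside.
> 3. Color the blocks set aside with three further colors, by repeatedly removing a block of degree at most two and coloring in reverse order.

*Figure 1: Algorithm for Few Constraints*

**Theorem 3.1** *For $\delta>0$, $k\ge k_0(\delta)$ and $c\le k-(a+\delta)k/\ln k$, the algorithm in Figure 1 finds a feasible clustering whp.*

**Proof:** Let $\beta=a/(a+\delta)<1$, and let $W(s)$ count the points in blocks of size at least $s$. By (2), whp $\lambda sW(s)/n\le2+\beta\ln k$ for all $s$. (For $s$ above a large constant, use $sW(s)\le\sum_{s_v\ge s}s_v^2\le n$.)

Suppose a block of size $s$ is considered when cluster $j$ holds $W_j$ points. That cluster is available with probability at least $e^{-csW_j/n}$, independently over $j$. Since $\sum_jW_j\le W(s)$, convexity bounds the conditional probability of setting the block aside by
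$$\exp\Big(-(k-3)e^{-(2+\beta\ln k)k/(k-3)}\Big)\le k^{-3}.$$
By Azuma's inequality, whp the blocks set aside satisfy $\frac cn\sum s_v^2\le\frac12$.

No pair of these blocks has been inspected. If Step 3 fails, they contain a subgraph of minimum degree at least three. Hence they contain a path with two additional edges from its last block back to the path. The expected number of such configurations is at most $\sum_rr^22^{-r}\cdot\frac cn(C\ln n)^3=o(1)$. ∎

## 4 Recovering a Core When $c>k-1$

### 4.1 Overview

In Sections 4 and 5, $k$ exceeds an absolute constant and $c>k-1$. Set
$$c_1=\min\{(c+k-1)/2,\;k-\tfrac12\},\qquad c_2=c-c_1>0,\qquad S=1000k^2 .$$
Split the constraints at random into sets $\mathcal C_1,\mathcal C_2$ of rates $c_1,c_2$. These are independent given the labels.

*In this section only*, blocks, adjacency, $\lambda$ and $m_s$ refer to $\mathcal C_1$. Thus $\frac1{2k}\le1-\lambda<\frac1k$. Let $H$ be the set of blocks with size in $[S,2S]$. By (1), whp each label has $\Theta(n/k^2)$ points in $H$. We compute a weak estimate of the labels, amplify it on $H$, and remove the remaining errors.

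Feasibility can be checked, so we may try polynomially many guesses. In particular, we assume that the labels of a fixed set $U$ of $\lceil\ln n\rceil$ points are known.

### 4.2 A Weak Estimate

Fix a label $j$ and let $f(i)=k\mathbf 1[i=j]-1$. We use self-avoiding paths, as in [Massoulié 2014, Hopkins and Steurer 2017].

**Lemma 4.1** *In expected polynomial time one can compute numbers $Y_x$ such that $E\frac1n\sum_xY_x^2\le C$ and, for every $i$, $\frac kn\sum_{\sigma(x)=i}Y_x\to f(i)$ in probability.*

**Proof:** Let $g_{xy}=k\mathbf 1[\sigma(x)=\sigma(y)]-1$. Its value is visible on constrained pairs. Each pair is constrained in $\mathcal C_1$ with probability $p=1-e^{-c_1/n}$, independently of the labels. The ratio $\rho=(k-1)/(np)$ tends to a constant below 1. Choose $\ell\le C\ln n$ with $\rho^\ell\le1/n$.

A *path* $P$ is a sequence of $\ell+1$ distinct points of which exactly the first, $u$, lies in $U$. If all its consecutive pairs $xy$ are constrained, let $X_P=f(\sigma(u))\prod g_{xy}$. Otherwise let $X_P=0$. Put
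$$N=|U|(np)^\ell,\qquad Y_x=\frac nN\sum_{P\text{ ending at }x}X_P .$$
The expected number of constrained paths of length at most $\ell$ is polynomial, so they can be enumerated.

Averaging $g_{xy}g_{yz}$ over $\sigma(y)$ gives $g_{xz}$. It follows that $T=\frac kn\sum_{\sigma(x)=i}Y_x$ has mean $f(i)+o(1)$.

Suppose $P\cap P'$ has $t$ edges and $r\ge1$ components, each a subpath or a single point. The *pattern* of the pair records the positions, lengths and directions of these components. There are at most $(2(\ell+1)^3)^r$ patterns.

Fix the labels at the ends of the paths and components, and average over the other labels. Each of the at most $2r+2$ unshared stretches contributes at most $k$ in absolute value. A shared stretch with $e$ edges contributes at most $k(k-1)^e$, because $g^2/(k-1)$ is bounded by $k$ and has row averages 1.

A pattern is realized by at most $|U|^2n^{2\ell-t-r}$ pairs if the starting points differ, and by at most $|U|n^{2\ell+1-t-r}$ if they agree. Its absolute contribution to $N^{-2}\sum EX_PX_{P'}$ is therefore at most
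$$k^{3r+4}\rho^tn^{-r},\quad\text{multiplied by }n/|U|\text{ if the starting points agree.}$$
The same bound holds when the labels of the final points are restricted.

Disjoint pairs contribute at most $(ET)^2$ to $ET^2$. With a common start and $r=1$, the pattern is determined by $t$, and these patterns contribute at most $C/|U|$. All others contribute $o(1)$. Hence $\operatorname{Var}T\to0$.

For $E\frac1n\sum Y_x^2$, multiply the bounds by $n$ and keep only pairs with a common final point. There are three main cases:

- Different starts and $r=1$ contribute at most $C\sum_t\rho^t$.
- A common start and $r=1$ forces $P=P'$, and contributes at most $Cn\rho^\ell$.
- A common start and $r=2$ contributes at most $C\sum_t(t+1)\rho^t$.

The remaining patterns contribute $o(1)$. ∎

### 4.3 Amplifying the Estimate

The neighborhood of a block converges to the following tree. A node of size $s$ has Poisson$(d_s)$ children, where $d_s=\lambda(k-1)s$. Each child independently has size distribution $(m_s)$ and a uniform label different from its parent's.

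Suppose we observe the tree to depth $t$ without labels. Suppose also that each node $w$ at depth $t$ shows a bit $\xi_w=\pm1$. Given the labels, these bits are independent with means $\gamma f(\sigma(w))$.

**Lemma 4.2** *For every $\gamma\in(0,\frac1{2k}]$ there is a depth $t$ such that, for any root of size at least $S$, the likelihood ratio test for "the root has label $j$" has both error probabilities at most $k^{-20}$.*

Amplification by belief propagation is due to [Mossel et al 2016], and moment recursions for a single community appear in [Hajek et al 2018]. The cubic correction below is what allows us to reach the threshold exactly.

**Proof:** Let $P_1,P_0$ be the laws of the depth-$t$ observation when the root has size distribution $(m_s)$ and has, or does not have, label $j$. By symmetry, all labels other than $j$ give the same law. Put $\eta=1/(k-1)$ and $R=dP_1/dP_0$.

A child of a node with label $j$ has law $P_0$. A child of any other node has law $\tilde P=(1-\eta)P_0+\eta P_1$. Define
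$$r=\frac{dP_0}{d\tilde P}=\frac1{1+\eta(R-1)},\quad\alpha_t=\tilde E(r-1)^2,\quad\beta_t=\tilde E(r-1)^3,\quad\Psi_t=\alpha_t-\frac{\beta_t}k .$$
Since $|r-1|\le1$, we have $|\beta_t|\le\alpha_t$ and $\alpha_t/2\le\Psi_t\le2\alpha_t$. Also $\Psi_0>0$.

With $x=\eta(R-1)\ge-\eta$, we can write $\Psi_t=E_0\psi(x)$, where
$$\psi(x)=\frac{x^2}{1+x}+\frac{x^3}{k(1+x)^2}\ge0 .$$
Moreover,
$$\psi(x)-x^2+\Big(1-\frac1k\Big)x^3=\frac{x^4}{(1+x)^2}\Big(1+x-\frac{2+x}k\Big)\ge0 .$$
Thus $\psi(x)\ge\eta^2[(R-1)^2-(R-1)^3/k]$.

Now take a root of size $s$, observed to depth $t+1$. Its likelihood ratio $R$ is the product of $r$ over its children. Put $\mu_s=d_s\alpha_t$ and $\nu_s=d_s\beta_t$. The Poisson product formula gives $E_0R^2=e^{\mu_s}$ and $E_0R^3=e^{3\mu_s+\nu_s}$. If $\mu_s\le\mu^*:=\frac14\ln(k/32)$, then
$$\begin{aligned}E_0\big[(R-1)^2-(R-1)^3/k\big]&=e^{\mu_s}-1-\tfrac1k\big(e^{3\mu_s+\nu_s}-3e^{\mu_s}+2\big)\\&\ge\mu_s-\tfrac{\nu_s}k+\tfrac12\mu_s^2-\tfrac8k\mu_s^2e^{4\mu_s}\ \ge\ d_s\Psi_t+\tfrac14\mu_s^2 .\end{aligned}$$
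If $\mu_s>\mu^*$, we use $\psi\ge0$ and $d_s\Psi_t\le2\mu_s^2/\mu^*$. Averaging over $s$ gives
$$\Psi_{t+1}\ge\theta\Psi_t+\eta^2\Big[\frac14\sum_{\mu_s\le\mu^*}m_s\mu_s^2-\frac2{\mu^*}\sum_sm_s\mu_s^2\Big],\qquad\theta=\frac{\lambda}{(k-1)(1-\lambda)} .$$
Here $\theta>1$ precisely because $c_1>k-1$.

Suppose $\alpha_t\le\mu^*/k^3$. Then $\mu_s\le\mu^*$ for all $s\le k^2$. By (1), both $\sum_{s\le k^2}m_ss^2$ and $\sum_sm_ss^2$ are $\Theta(k^3)$. So the bracket is nonnegative for large $k$, and $\Psi_{t+1}\ge\theta\Psi_t$. It follows that $\alpha_t>\mu^*/k^3$ for some $t$.

For this $t$ and $s\ge S$, we have $\mu_s\ge240\ln k$. At depth $t+1$, both errors are at most
$$E_0\sqrt R=\exp\big(-\tfrac12d_s\tilde E(\sqrt r-1)^2\big)\le e^{-\mu_s/12}\le k^{-20}.\qquad∎$$

**Lemma 4.3** *In polynomial time one can list labelings of $H$ such that whp one of them has at most $k^{-18}|H|$ errors.*

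**Proof:** Orient the constraints of $\mathcal C_2$ at random. For a block $w$ with least point $x$, let $Z_w=(2k\gamma/c_2)\sum Y_y$, summed over the ML constraints of $\mathcal C_2$ directed from $x$ to a point $y$.

Condition on the labels and $\mathcal C_1$. The $Z_w$ are then independent. Fix $\delta>0$. By Lemma 4.1, with probability $1-\delta-o(1)$ they have means $\gamma f(\sigma(w))+o(1)$ and variances at most $C\gamma^2/\delta$. Choose a constant $\gamma\le\frac1{2k}$, a power of $\frac12$, that makes these variances at most $\frac34\le\operatorname{Var}\xi_w$. Take $t$ from Lemma 4.2.

Consider $v\in H$ whose radius-$t$ ball is a tree with at most $\ln n$ nodes. Write the test of Lemma 4.2 as a multilinear polynomial $F(\xi)$ with values in $\{0,1\}$. Accept label $j$ for $v$ if $F(Z)>\frac12$.

The second moment of a multilinear polynomial in independent variables depends only on their means and variances. It is continuous in the means and nondecreasing in the variances, as one sees by expanding in centered variables. Hence $E(F(Z)-\mathbf 1[\sigma(v)=j])^2$ exceeds the error probability of $F(\xi)$ on this labeled ball by at most $o(1)$.

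By Markov's inequality and local convergence, the conditional expected fraction of wrong decisions in $H$ is at most $4k^{-20}+o(1)$. Decisions on disjoint balls are independent, so the fraction is concentrated. Repeating this for all $j$ gives the error bound.

The algorithm tries every $\gamma=2^{-i}$ and $t$ with $i,t\le\ln n$. Since $\delta$ was arbitrary, it succeeds whp. ∎

### 4.4 Removing the Errors

This step adapts the uncoloring idea of [Alon and Kahale 1997].

**Definition 4.1** *A subset of $H$ is **solid** if each member has, for every label other than its own, at least five neighbors in the subset with that label. The **core** $K$ is the union of all solid sets.*

Start from the good labeling of Lemma 4.3. Repeatedly discard any block that has fewer than five remaining neighbors with some estimated label other than its own. Let $K'$ be what remains.

**Lemma 4.4** *Whp $K'$ is correctly labeled, $K'\subseteq K$, and $|H\setminus K'|\le k^{-9}|H|$. Moreover, starting from $K'$ and repeatedly labeling any block whose labeled neighbors show $k-1$ labels determines all of $K$.*

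**Proof:** Adjacencies in $H$ have probability at most $4kS^2/n\le k^4/|H|$. The probability that some $x$ blocks span at least $2x$ adjacencies is thus at most $(2k^8x/|H|)^x$. Summing over $x$, whp

$(*)$ every $X\subseteq H$ with $|X|\le k^{-9}|H|$ spans at most $2|X|$ adjacencies.

A block of $H$ expects $\Omega(k)$ neighbors in $H$ with each other label. Let $X_0$ consist of the blocks that are mislabeled or have fewer than 20 such neighbors for some other label. Whp $|X_0|\le k^{-10}|H|$.

A block outside $X_0$ is discarded only when at least 16 of its neighbors lie in $X_0$ or have been discarded. If $|X_0|+1$ such blocks were discarded, then together with $X_0$ they would violate $(*)$. This bounds $|H\setminus K'|$.

A mislabeled $v\in K'$ has five neighbors in $K'$ with estimated label $\sigma(v)$, and all five are mislabeled. By $(*)$ there are no such blocks. Hence $K'$ is solid.

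Finally, a block of $K$ that is never labeled has, for some label, five neighbors in $K$ that are never labeled. Again $(*)$ rules this out. ∎

## 5 Completing the Core to a Feasible Clustering

### 5.1 Overview

Blocks, $\lambda$ and $m_s$ now refer to all the constraints. Each block has a list of colors, and is **decided** when the list has one element. To **process** a decided block with color $j$, we *test* it for adjacency with each undecided block whose list contains $j$, and delete $j$ from the adjacent ones. To **propagate** is to process decided blocks until none is unprocessed.

> 1. Give each block that meets $K'$ or a set $Q$ of points its true label. Give all other blocks the list $[k]$. Propagate.
> 2. Perform $\lceil3kn\ln n\rceil$ **rounds**. In each, choose a uniform point and a uniform color. If the block of the point is undecided, delete the color from its list. Then propagate.

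*Figure 2: Algorithm for Completing the Core*

The set $Q$ is chosen in Section 5.4. It has at most $\ln n$ points, so its labels can be guessed. Until then, $Q$ is any fixed set of at most $\ln n$ points. By Lemma 4.4, we may analyze Step 1 with $K$ in place of $K'$.

The approach follows the analysis of unit propagation in [Chao and Franco 1990, Achlioptas and Molloy 1997]. The difficulty here is that blocks with two-element lists remain numerous after Step 1. We must show that they do not sustain a chain reaction.

Condition on the labels, the ML constraints of $\mathcal C_1$ and $\mathcal C_2$, the set $K$, and the $\mathcal C_1$ constraints inside $K$. Assume that the block counts and $|H\setminus K|$ are as in Section 2 and Lemma 4.4. The other CL constraints have a product law conditioned on a decreasing event, namely that there is no larger solid set. This event involves only $\mathcal C_1$ constraints between points of $H$.

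Call a block **small** if its size is below $S$, and **large** otherwise. We have two properties.

- **(D)** Given the tests so far, the untested adjacencies involving a block that was not initially decided are stochastically dominated by their unconditioned product law. This is Harris's inequality.
- **(I)** Untested adjacencies involving a small block have exactly that product law, because small blocks contain no point of $H$.

After $r$ rounds have begun, define the $k\times k$ matrix
$$h_{ij}=\frac r{kn}+\frac cn\,\#\{\text{points with label}\ne i\text{ in processed blocks of color }j\}.$$
Let $\mathbf 1$ be the all-ones matrix. Let $E^{ij}$ have ones in column $j$ outside row $i$, and zeros elsewhere. Beginning a round adds $\mathbf 1/(kn)$ to $h$. Processing a block $v$ with label $i$ and color $j$ adds its **increment** $(cs_v/n)E^{ij}$. Put
$$\pi_{s,i}(L)=\prod_{j\in L}e^{-sh_{ij}}\prod_{j\notin L}(1-e^{-sh_{ij}}).$$

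**Lemma 5.1** *With probability at least $1-e^{-\sqrt n}$, the following holds throughout the run.*

**(G1)** *For all $s<S$, all $i$ and all $|L|\ge2$, the fraction of points in blocks with size $s$, label $i$ and list $L$ is $m_s\pi_{s,i}(L)/k+o(1)$.*

**Proof:** We use the construction of [Sellke 1983]. Give each small block $v$ an independent unit exponential clock for each color $j$. Let processing delete $j$ when $s_v$ times the second term of $h_{\sigma(v)j}$ passes the clock. By (I) and memorylessness, this reproduces the law of the run.

Fix $r$ and the $k^2$ point counts in $h$. Count the blocks of size $s$ and label $i$ for which exactly the colors in $L$ survive both the clocks and the first $r$ choices. For $|L|\ge2$ this is the actual count, apart from blocks meeting $Q$. Its mean is as claimed. Changing one choice, or the clocks of one block, changes it by at most 2. Apply McDiarmid's inequality with deviation $n^{0.9}$, and take a union bound over the polynomially many values of $r$ and the counts. ∎

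### 5.2 The State After Step 1

Put $y_*=0.6/\ln k$ and $\zeta=\exp(-k^{3/2})$.

**Lemma 5.2** *Whp the following holds from the end of Step 1 onward, for all $Q$ simultaneously.*

**(G2)** *$h_{ij}\ge y_*$ for $i\ne j$, and $\frac cn\sum s_v^2e^{s_vy_*/8}\le\zeta$, where the sum is over the large undecided blocks.*

**Proof:** Enlarging $Q$ only enlarges the set decided in Step 1, and rounds preserve (G2). So take $Q=\emptyset$.

Step 1 assigns only true labels. At its end, $h_{jj}=0$ and $h_{ij}=y_j$ for $i\ne j$, for some numbers $y_j$. By (G1),
$$y_j=\lambda\Big[M(S)+\sum_{s<S}m_s\prod_{l\ne j}(1-e^{-sy_l})\Big]-e_j+o(1),\tag{4}$$
where $e_j$ is $c/n$ times the number of points with label $j$ in large undecided blocks.

The $\mathcal C_2$ constraints to $K$ alone decide a block of size $s$ except with probability $ke^{-s/C}$. So blocks whose size tends to infinity contribute $o(1)$ to $e_j$. By (1), whp $e_j\le\lambda\sum_{s\ge S}m_s+o(1)\le1/k$.

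The core ensures that $y=\min_jy_j=\Omega(1/k)$. Let $s_1=\lceil(\ln k+\ln\ln k)/y\rceil=O(k\ln k)$. For $s\ge s_1$, the product in (4) is at least $1-1/\ln k$. Hence
$$y\ge\lambda(1-1/\ln k)M(s_1)-2/k .$$
By monotonicity and Stirling's formula at $\lambda=1-1/k$,
$$M(s)\ge(1-o_k(1))\sqrt{2/(\pi s)}\qquad\text{for }\ln k\le s=O(k\ln k).$$
This first gives $y\ge\lambda k^{-2/3}$. If $y\le1$, it also gives $y\ge(1-o_k(1))\sqrt{2y/(\pi\ln k)}$. Since $2/\pi>0.6$, we get $y\ge y_*$ in all cases.

Points of $H$ contribute only $O(\lambda/k)$ to $y_j$, so the other points contribute at least $y_*/2$. Their constraints are unaffected by the conditioning, and can be represented by clocks on the large blocks as well.

A large block $v$ therefore remains undecided only if one of its clocks exceeds $s_vy_*/2$. These events are independent, with probabilities at most $ke^{-s_vy_*/2}$. The resulting upper bound on the sum in (G2) has variance at most $C/n$, and mean at most
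$$k^2\sum_{s\ge S}b_se^{-3sy_*/8}+o(1)<\zeta/2.\qquad∎$$

### 5.3 Propagation Is Subcritical

Suppose $h$ increases by $\Delta$. A small block with size $s$, label $i$ and list $\{j,l\}$ is then forced to color $j$ with probability $(1+o(1))s\Delta_{il}$. By (G1), the expected sum of the increments of the small blocks so decided is asymptotically
$$B(h)\Delta=\sum_{s<S}b_s\sum_i\sum_{j\ne l}\pi_{s,i}(\{j,l\})\,\Delta_{il}\,E^{ij}.$$
We use the norm $\|\Delta\|=\max\{\max_{i\ne j}|\Delta_{ij}|,\ \frac32\max_i|\Delta_{ii}|\}$ and its operator norm.

**Lemma 5.3** *Consider nonnegative matrices whose off-diagonal entries are at least $y_*$.*

*(a) If $h$ is constant off the diagonal and constant on it, then $\|B(h)\|\le0.87$.*

*(b) $\|B(h)-B(h')\|\le O(k\ln^4k)\,\|h-h'\|$.*

*(c) If all entries of $h$ are at least $2\ln k$, then $\|B(h)\|\le0.87$.*

**Proof:**

*Part (a):* Let the off-diagonal and diagonal values be $y$ and $z$. Let $A_s$ be binomial with parameters $k-1$ and $e^{-sy}$, and let $F_r(s)=r\Pr(A_s=r)$. Put
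$$T_1=\sum_{s<S}b_se^{-sz}F_1(s),\qquad T_2=\sum_{s<S}b_s(1-e^{-sz})F_2(s).$$
Since $B$ is nonnegative, $\|B\|=\|BX\|$, where $X$ is $\frac23$ on the diagonal and 1 elsewhere. In $BX$, the coefficient of $E^{jj}$ is $T_1$. The coefficient of $E^{ij}$ for $i\ne j$ is $(\frac23T_1+T_2)/(k-1)$. Thus $\|B\|\le\frac53(T_1+T_2)$, and it suffices to prove $T_1+T_2\le0.52$.

Let $s_0=(\ln k-2\ln\ln k)/y$. There are $O(\ln^2k)$ terms with $s<s_0$. Each has $EA_s\ge\frac12\ln^2k$, so together they contribute $o_k(1)$. For the other terms, $b_s\le(2\pi\max\{1,s_0\})^{-1/2}$.

View $A_s$ as the number of survivors at time $s$ among $k-1$ exponential lifetimes of rate $y$. Then $yF_1$ and $yF_2$ are the densities of the last and second-last deaths. Since $e^{-sz}$ is nonincreasing,
$$\int_0^\infty\big[e^{-sz}F_1+(1-e^{-sz})F_2\big]\,ds\le1/y .$$
The functions $F_1$ and $F_2$ are unimodal, with maxima $e^{-1}+o_k(1)$ and $4e^{-2}+o_k(1)$.

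If $y\le1$, the integrand has total variation $O(1)$, so its sum over the integers is at most $1/y+O(1)$. Therefore
$$T_1+T_2\le(2\pi y\ln k)^{-1/2}+o_k(1)\le(1.2\pi)^{-1/2}+o_k(1)<0.52 .$$
If $y>1$, then $\sum_s(F_1+F_2)\le2/y+0.92$. This gives $T_1+T_2\le0.92/\sqrt{2\pi}+o_k(1)<0.52$.

*Part (b):* Differentiation gives
$$\sum_{|L|=2}\sum_l\Big|\frac{\partial\pi_{s,i}(L)}{\partial h_{il}}\Big|\le3s\sum_{|L|\ge2}\pi_{s,i}(L)\le3s\min\{1,ke^{-sy_*}\}.$$
Sum over $s$ and $i$, using $b_s\le1$.

*Part (c):* Here $\pi_{s,i}(\{j,l\})\le k^{-4s}$, so $\|B\|=O(k^{-2})$. ∎

Call a state between rounds **good** if (G1) and (G2) hold and $\|B(h)\|\le0.9$. Let $Z$ be the total size of the blocks decided in a round. The round is **long** if $Z>n^{0.1}$ or it changes more than $n^{0.2}$ lists. In the analysis, we stop a round as soon as it becomes long.

**Lemma 5.4** *Consider a round that starts in a good state.*

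*(a) Assuming only (D), the round is long with probability at most $e^{-n^{0.09}}$. Given that $v$ is its first decided block, $E[Z^3;\text{ not long}]\le Cs_v^3$.*

*(b) Assuming also (I), the expected change in $h$ is $\frac1{kn}\big(V(h)+O(k^2\zeta)\big)$, where $V(h)=(I-B(h))^{-1}\mathbf 1$.*

**Proof:** Write $B$ for $B(h)$ at the start of the round, and $|\Delta|$ for the sum of the entries of $\Delta$. By (G2), undecided blocks have size at most $C\ln n$. The counts in (G1) change by $o(n)$ before the round stops.

Consider a step that adds $\Delta$ to $h$. Let $\Gamma$ be the sum of the increments of the blocks it decides. A block $w$ is decided with probability at most $s_w|\Delta|$. By (G2), large blocks add at most $\zeta|\Delta|$ to each entry of $E\Gamma$. Hence, entrywise,
$$B\Delta-2\zeta|\Delta|\mathbf 1\ \le\ E\Gamma\ \le\ B^+\Delta:=B\Delta+2\zeta|\Delta|\mathbf 1.\tag{5}$$
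The upper bound needs only (D), and $\|B^+\|\le0.91$.

*Part (a):* Define the linear function $\varphi(\Delta)=n|(I-B^+)^{-1}\Delta|$. For $\Delta\ge0$ we have $n|\Delta|\le\varphi(\Delta)\le Cn|\Delta|$. So for some constant $\kappa>0$,
$$\varphi(B^+\Delta)=\varphi(\Delta)-n|\Delta|\le(1-2\kappa)\varphi(\Delta).$$
The increment of a block $w$ has $\varphi$-value between $s_w$ and $Cs_w$. For a small constant $\gamma>0$, (G2) gives $\sum_ws_w^3e^{C\gamma s_w}\le Cn$ over undecided blocks. By (D), each processing step satisfies
$$\ln Ee^{\gamma\varphi(\Gamma)}\le\gamma(1-2\kappa)\varphi(\Delta)+C\gamma^2n|\Delta|\le\gamma(1-\kappa)\varphi(\Delta).$$

Let $\Phi_d$ and $\Phi_p$ be the total $\varphi$-values of the blocks decided and processed so far in the round. Then $\exp(\gamma[\Phi_d-(1-\kappa)\Phi_p])$ is a supermartingale, and it is at least $e^{\gamma\kappa Z}$. Thus
$$\Pr(Z>x)\le e^{\gamma(Cs_v-\kappa x)}.$$
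While $Z\le n^{0.1}$, the conditional probabilities of list changes sum to at most $1+cn^{0.1}$. A Chernoff bound on the number of changes completes Part (a).

*Part (b):* Let $D$ be the change in $h$. Unless the round is long, $D$ equals $\mathbf 1/(kn)$ plus the sum of the matrices $\Gamma$. Summing (5) over the steps shows that each entry of $ED-\mathbf 1/(kn)-B\,ED$ has absolute value at most $2\zeta|ED|+o(1/n)$. Since $\|(I-B)^{-1}\|\le10$, the claim follows. ∎

**Lemma 5.5** *For each fixed $Q$, the probability that (G2) holds after Step 1, but some round is long or starts in a state that is not good, is at most $e^{-n^{0.08}}$.*

**Proof:** By Lemmas 5.1 and 5.4(a), we need only control $\|B(h)\|$. For a permutation $\tau$ of $[k]$, let $h^\tau$ be $h$ with both rows and columns permuted.

Equation (4) holds for every fixed $Q$. If $y_j\ge y_l$, the bracket in (4) for $j$ is at most the bracket for $l$. Hence $y_j-y_l\le\zeta+o(1)$, and $\|h-h^\tau\|\le2\zeta$ after Step 1.

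We have $V(h^\tau)=V(h)^\tau$ and $\|B(h^\tau)\|=\|B(h)\|$. In a good state, the resolvent identity and Lemma 5.3(b) give
$$\|V(h)-V(h^\tau)\|\le O(k\ln^4k)\,\|h-h^\tau\|.$$

Follow the first $\lceil2kn\ln k\rceil$ rounds, stopping at the first long round or state that is not good. Each round changes $h$ by at most $Cn^{-0.9}$. By Azuma's inequality, the accumulated deviation from the conditional means stays below $n^{-0.1}$, except with probability $e^{-\sqrt n}$. Lemma 5.4(b) and the discrete Gronwall inequality then give, up to and including the stopping time,
$$\|h-h^\tau\|\le O(k^3\zeta)\,e^{O(k\ln^5k)}\le k^{-2}.$$

So $h$ is within $k^{-2}$ of its average over all $\tau$. Parts (a) and (b) of Lemma 5.3 give $\|B(h)\|\le0.9$, so this condition cannot be the first to fail. After these rounds, Lemma 5.3(c) applies. ∎

### 5.4 Satisfying Every Constraint

Let $\ell_0=\lfloor\sqrt{\ln\ln n}\rfloor$. Let $Q$ be the set of points on cycles of length at most $\ell_0$ in the simple graph of constrained pairs. Then $E|Q|\le\sum_{i\le\ell_0}c^i=o(\ln n)$.

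**Lemma 5.6** *With this $Q$, the algorithm in Figure 2 finds a feasible clustering whp.*

**Proof:** There are at most $n^{1+\ln n}$ sets of at most $\ln n$ points. By Lemmas 5.2 and 5.5 and a union bound, whp every round starts in a good state and none is long, even though $Q$ depends on the instance. Whp every pair of a point and a color is chosen in some round, so all blocks become decided.

Suppose adjacent blocks $u,v$ receive the same color, with $u$ processed first. Then $v$ was already decided at that time, since otherwise it would have lost the color. Step 1 assigns true labels, so $u$ and $v$ were decided in the same round, and the pair was never tested.

The blocks decided in a round form a tree, in which each is joined to the block that forced it. The adjacency $uv$ closes a cycle in this tree, and hence a cycle on at most $Z$ points. None of these points is in $Q$. Therefore $Z>\ell_0$.

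Now condition also on the collection of short cycles and the constraints on them. The absence of other short cycles is a decreasing event. So (D) still holds, and with it Lemma 5.4(a). Consider a round that starts in a good state and first decides $v$. The probability that it creates a violation without being long is at most
$$\frac cnE[Z^2;\ Z>\ell_0,\text{ not long}]\le\frac{Cs_v^3}{n\ell_0}.$$
Each block is first in at most one round, and $\sum s_v^3\le Cn$ over undecided blocks by (G2). The total probability is at most $C/\ell_0=o(1)$. ∎

The full algorithm runs Sections 4 and 5 for every labeling of $U\cup Q$ and every candidate from Lemma 4.3. It outputs any feasible clustering it finds, and stops if it exceeds a suitable polynomial time bound. We have proved our main result.

**Theorem 5.1** *There is an absolute constant $k_0$ such that for every $k\ge k_0$ and every constant $c>k-1$, a randomized polynomial time algorithm finds a feasible clustering of a label-generated instance whp.* ∎

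## 6 Is the Remaining Window Really Difficult?

### 6.1 The Lower End

A **local algorithm** gives each point an independent random seed. It colors each point by a fixed function of the constraints and seeds within a fixed distance.

Break ties in Figure 1 by seeds, and always choose the least available cluster. The result is then approximated by local algorithms. Indeed, Step 2 depends only on chains of successively earlier blocks, and the expected number of such chains of length $r$ from a typical block is at most $C^r/(r-1)!$. The components in Step 3 have bounded mean size. Thus, in the range of Theorem 3.1, local algorithms can make the fraction of violated constraints arbitrarily small.

We show that this stops at the same constant $a$. The proof adapts the overlap argument of [Rahman and Virág 2017], in the form given by [Wein 2022].

**Theorem 6.1** *Let $0<\delta<a$, $k\ge k_0(\delta)$ and $k-(a-\delta)k/\ln k\le c<k$. There is $\rho>0$ such that every local algorithm violates at least $\rho n$ constraints whp.*

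**Proof:** Apply (3) at $\epsilon=(a-\delta)/\ln k$ with the maximizing $z$, and use monotonicity in $\lambda$. We obtain $\tau=\tau(\delta)\in(0,\frac1{10})$ and $s\le\ln^3k$ with $\lambda sM(s)>(1+5\tau)\ln k$. Define $\mu$ by $cs\mu=(1+5\tau)\ln k$. Choose $s'$ so that the blocks with sizes in $[s,s']$, called *heavy*, contain a limiting fraction of the points greater than $k\mu$.

For a local algorithm, the number of violations divided by $n$ converges in probability. Suppose the limit is at most $\rho$, which we take small in terms of $k$, $c$ and $s'$. Discard the heavy blocks that touch a violation, take the color with the largest limiting share, and thin it at random.

This is a local rule that selects a set $I$ of pairwise nonadjacent heavy blocks containing $(\mu+o(1))n$ points. By local convergence and the symmetry of the labels, each label accounts for $(\mu/k+o(1))n$ of them.

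Keep the labels and ML constraints fixed. Resample each seed, and the CL constraints on each pair, independently at rate 1. Let $I(t)$ be the set selected at time $t$. By local convergence, every Boolean combination of finitely many such sets has a limiting density. The density is continuous in the times. This includes the limit in which the last time tends to infinity, which gives an independent resampling.

Put $N=\mu n/s$ and $T=\lceil\tau^{-2}\rceil$. We choose $0=t_0<\dots<t_T$ so that, for each $r\ge1$, the set $I(t_r)$ has $(\tau\mu+o(1))n$ points outside the union $W$ of the earlier sets.

By continuity, this is possible unless an independent resampling has at most that many new points. In that case, some set of blocks in $W$ contains at least $\mu^2n^2/3$ pairs of points with different labels, none constrained in the new sample. The expected number of such sets is at most
$$2^{(T+2)N}e^{-c\mu^2n/3}\le\big(2^{T+2}k^{-1/3}\big)^N=o(1).$$
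So the times exist.

We now count sequences of sets with these sizes, overlaps and label frequencies. There are at most $n/s$ heavy blocks, and $\ln(1/\mu)=(1+o_k(1))\ln k$. So there are at most $k^{(1+o_k(1))N}$ choices for the first set. For each later set, choosing its new blocks and a subset of the old ones gives at most $k^{(\tau+o_k(1))N}$ choices.

The $r$-th set contains at least $(\tau(1-\tau-1/k)-o(1))\mu^2n^2$ pairs consisting of a new point and an old point with different labels. These pairs are distinct for different $r$. The probability that all are unconstrained at the required times is therefore at most $k^{-T\tau(1+3\tau)N}$.

The expected number of such sequences is at most $k^{(1-3T\tau^2+o_k(1))N}=o(1)$. This contradicts the construction. ∎

### 6.2 The Upper End

A **null instance** samples pairs as in Definition 1.1, but independently declares each constraint ML with probability $1/k$ and CL otherwise. Part (b) below follows the method of [Hopkins and Steurer 2017, Bandeira et al 2021].

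**Theorem 6.2**

*(a) For large $k$ and $k-0.19k/\ln k\le c<k$, a null instance is infeasible whp. Hence any algorithm that finds feasible clusterings of label-generated instances whp distinguishes the two models whp.*

*(b) For $c<k-1$ and $D=o(n)$, every polynomial $F$ of degree at most $D$ in the constraint counts satisfies $|EF|\le C\,(E_{\rm null}F^2)^{1/2}$. Thus no such polynomial separates the models by a growing number of standard deviations.*

**Proof:**

*Part (a):* The null ML graph has mean degree $\lambda=1-\epsilon$, so its block sizes also follow $(m_s)$. Take $s=\lceil1/(4\epsilon^2)\rceil$. Suppose the blocks of size at least $s$ number $Nn$ and contain $Mn$ points.

Any $k$-coloring of these blocks has at least $M^2n^2/(2k)-n$ monochromatic pairs of points. Given the ML constraints, the expected number of proper colorings is at most
$$\exp\big(n[N\ln k-\lambda(1-1/k)M^2/2+o(1)]\big).$$
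We have $J_2(\frac12)=0.7911\ldots$ and $J_4(\frac12)=1.6139\ldots$. By (3), whp $M^2/(2N)\ge0.193/\epsilon\ge1.01\ln k$. The expectation tends to zero.

*Part (b):* The orthonormal Charlier polynomial of degree $d$ for Poisson$(\nu)$ has mean $(\nu'-\nu)^d/\sqrt{\nu^dd!}$ under Poisson$(\nu')$. Expanding in this basis shows that the square of the optimal constant is $E\sum_{d\le D}R^d/d!$, where
$$R=\frac\theta n\sum_{x<y}g_{xy}g'_{xy},\qquad\theta=\frac c{k-1}<1 .$$
Here $g$ and $g'$ are defined as in Lemma 4.1 from two independent labelings $\sigma,\sigma'$.

Write $g_{xy}=\langle u_{\sigma(x)},u_{\sigma(y)}\rangle$, where the $u_i$ form a regular simplex in $\mathbb R^{k-1}$. The vectors $u_{\sigma(x)}\otimes u_{\sigma'(x)}$ are independent, bounded and centered, with identity covariance. Let $X$ be their sum divided by $\sqrt n$. Then $|R|\le\theta\|X\|_2^2/2+k^2$.

Fix $\theta'\in(\theta,1)$. A Chernoff bound on a finite net of directions gives $\kappa>0$ with
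$$\Pr(\|X\|_2^2\ge x)\le Ce^{-\theta'x/2}\qquad\text{for }x\le\kappa n .$$
The event $\|X\|_2^2\le\kappa n$ therefore contributes at most $C$. Its complement has exponentially small probability, while $\sum_{d\le D}|R|^d/d!\le(Cn/D)^D=e^{o(n)}$ always holds. ∎

**Corollary 6.1** *Suppose that for $c<k-1$ no polynomial time test distinguishes the two models whp. Then, for large $k$, no polynomial time algorithm finds a feasible clustering whp when $k-0.19k/\ln k\le c<k-1$. In particular, the threshold in Theorem 5.1 is then optimal.* ∎

## 7 Summary and Conclusions

For large $k$, label-generated constraints can be satisfied efficiently outside the window
$$k-(0.2024\ldots+o_k(1))\,k/\ln k\ <\ c\ \le\ k-1 .$$
The difficulty inside the window comes from the largest blocks. As the ML constraints approach percolation, these blocks form a coloring problem too dense for local algorithms. Once $c$ exceeds $k-1$, their labels can be recovered, and they determine enough other blocks to make propagation subcritical.

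We have not treated small $k$, unequal label frequencies or the single value $c=k-1$. In the narrow range between the constants $0.19$ and $a$, our lower bound covers only local algorithms.
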